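\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\rr}[1]{\sqrt[\R]{#1}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The first missing generator of the real radical:\\
a degree bound and a rank criterion for involutive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
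\maketitle

\tableofcontents

\begin{abstract}
Moment matrices produce generators of the real radical of a polynomial system degree by degree. When the real variety is finite, flatness of the moment matrix shows that all generators have been found. In positive dimension it has been conjectured that involutivity of the kernel can take the place of flatness.

We show that this conjecture holds in at most two variables and fails in three or more, and we bound how far it can fail. Suppose that the real radical, truncated at a degree $d$ no smaller than that of the system, is involutive and has $h$ standard monomials of degree $d$. We prove that if any generator is still missing, then one of degree less than $h$ is missing. The bound holds in every dimension, does not involve the number of variables, and cannot be lowered by more than one.

As a consequence, one rank equation for a positive semidefinite moment matrix of order $\max(d+1,h-1)$ with ideal-like kernel certifies that the kernel generates a radical ideal. This ideal is real if its dimension is at most one. It is real in any dimension if the matrix comes from real points. Together with a maximum rank moment matrix and real sample points, this gives a stopping criterion for the real radical.
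\end{abstract}

\section{Introduction}

Lasserre, Laurent and Rostalski \cite{LLR} showed how to obtain the real radical of a polynomial system with finitely many real solutions from the kernel of a positive semidefinite moment matrix of maximum rank. Their algorithm knows when to stop. By the flat extension theorem of Curto and Fialkow \cite{CF}, the kernel generates a real ideal as soon as
\begin{equation}\label{eq:h}
h=\rank M_d-\rank M_{d-1}
\end{equation}
is zero. For a real variety of positive dimension the kernels still generate the real radical at all large orders, but $h$ never vanishes. Recognizing a large enough order is an open problem in the survey \cite{LR}.

Ma, Wang and Zhi \cite{MWZ} stop when the kernel passes Cartan's test for involutivity. They obtain an ideal between the input ideal and its real radical, and leave open whether it is the real radical. Wang, Reid and Wolkowicz \cite{WRW} record this conjecture, propose a variant, and isolate the difficulty. Even if the real radical is known exactly up to degree $d$, a further generator may appear at some unknown degree $d'>d$. They exclude this when $h=1$ and the real variety is known to be infinite. Other approaches use more than ranks. Brake, Hauenstein and Liddell \cite{BHL} start from a description of a candidate real solution set. Baldi and Mourrain \cite{BaMo} compute a numerical irreducible decomposition and test each component; their test certifies the kernel itself provided it has no embedded components. The general degree bounds obtained by symbolic methods are doubly exponential \cite{SYZ}.

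In this paper we prove that if the truncated real radical is involutive in degree $d$, then the first missing generator satisfies
\begin{equation}\label{eq:main}
d'\le h-1 .
\end{equation}
No assumption is made on dimension, singularities or embedded components. Unions of lines in three variables have $d'=h-2$, and they also disprove the conjecture above.

The bound leads to a rank criterion, Theorem \ref{thm:rank}, which extends the flatness criterion to positive dimension. Positive semidefiniteness is enough to conclude that the ideal is radical, and that it is real if its dimension is at most one. In dimension two or more we prove that it is real only when the moment matrix has the kernel of a set of real points. For that reason our algorithm uses real sample points as well as a semidefinite program.

The main difficulty is an embedded component of positive dimension, which no hypersurface can separate from the component containing it. We detect it by Cramer's rule over a polynomial subring, and involutivity controls the degree of the determinants.

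\section{Real radical, moment matrices and involutivity}

\subsection{Real radical}
Let $\R[x]=\R[x_1,\dots,x_n]$. For a space $J$ of polynomials, $J_{\le t}$ denotes its elements of degree at most $t$. For $V\subseteq\R^n$, $I(V)$ is the ideal of polynomials vanishing on $V$. By the real Nullstellensatz, the real radical of an ideal $I$ is $\rr{I}=I(V_\R(I))$. An ideal is \emph{real} if it equals its real radical. We use two standard facts \cite[Chapters 3 and 4]{BCR}.

\begin{lemma}\label{lem:real}
\begin{enumerate}
\item[(a)] A radical ideal $J$ is real if and only if the real points are Zariski dense in every irreducible component of $V_\C(J)$. They are dense in any component that contains a real nonsingular point of $V_\C(J)$.
\item[(b)] An irreducible polynomial that changes sign on $\R^n$ generates a real ideal.
\end{enumerate}
\end{lemma}

\subsection{Moment matrix}
For a linear form $\lambda$ on $\R[x]_{\le 2t}$ with $\lambda(1)=1$, the moment matrix is $M_t(\lambda)=(\lambda(x^{\beta+\gamma}))_{|\beta|,|\gamma|\le t}$. We identify vectors in its kernel with polynomials. If $M_t(\lambda)\succeq0$, then $q\in\ker M_t(\lambda)$ exactly when $\lambda(q^2)=0$.

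\begin{defi}[\cite{CF,WRW}]
The kernel of $M_t(\lambda)$ is \emph{ideal-like} if it contains every multiple of degree at most $t$ of each of its elements.
\end{defi}

This holds whenever $M_t(\lambda)$ has a positive semidefinite extension of order $t+1$ \cite{LLR}. If $\lambda$ is an average of evaluations at the points of a finite set $V\subset\R^n$, the kernel is $I(V)_{\le t}$.

\begin{theorem}[{\cite{LLR}; see also \cite[Proposition 2.3]{MWZ}}]\label{thm:LLR}
Let $I=\langle F\rangle$ have a real zero. Let $M_t(\lambda)$ have maximum rank among the positive semidefinite moment matrices whose kernels contain all multiples of degree at most $t$ of the elements of $F$. Then $\ker M_t(\lambda)\subseteq\rr{I}$. Each element of $\rr{I}$ lies in this kernel for all large $t$.
\end{theorem}

\begin{remark}\label{rem:WRW}
Theorem 3.1 of \cite{WRW} states that such a kernel equals $(\rr{I})_{\le t}$ once it is ideal-like. We do not use that statement, as it does not hold in general. The system $F=\{x^2-x-xy,\ y^2-y-xy\}$ has the solutions $(0,0),(1,0),(0,1)$. Add to the average of these three evaluations the form that evaluates the quartic part of a polynomial at $(1,1)$. The resulting $M_2(\lambda)\succeq0$ has kernel $\operatorname{span}F$. So it has maximum rank and its kernel is ideal-like, but the kernel omits $xy\in\rr{I}$.
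\end{remark}

\subsection{Cartan characters}
Fix $d\ge1$ and a subspace $K\subseteq\R[x]_{\le d}$. For $0\le i\le n$, let $U_i\subseteq\R[x]_{\le d}/K$ be spanned by the monomials that have degree less than $d$ or are divisible by one of $x_1,\dots,x_i$. Put $U_{-1}=0$.

\begin{defi}
The \emph{Cartan characters} of $K$ are $\alpha_i=\dim U_i-\dim U_{i-1}$. We set
\begin{equation}
h=\alpha_1+\dots+\alpha_n,\qquad C_K(t)=\sum_{i=0}^n\alpha_i\binom{t-d+i}{i}\quad(t\ge d).
\end{equation}
\end{defi}

Thus $h$ is the number of standard monomials of degree $d$ for a graded monomial order. If $K$ is the kernel of $M_d(\lambda)\succeq0$, then each $\dim U_i$ is the rank of a principal submatrix, and $h$ is given by \eqref{eq:h}.

Homogenize every element of $K$ to degree $d$ with a new variable $x_0$. Let $A$ be the part of degree at least $d$ of the quotient of $\R[x_0,\dots,x_n]$ by the ideal of these forms. Then
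\[
A_t=\R[x]_{\le t}/K^{(t)},\qquad K^{(t)}=\operatorname{span}\{x^\gamma f: f\in K,\ |\gamma|\le t-d\}.
\]
Choose a complement $W_i$ of $U_{i-1}$ in $U_i\subseteq A_d$ spanned by forms divisible by $x_i$. Put $B_i=\R[x_0,\dots,x_i]$. The next lemma is Cartan's test \cite{BS,Seiler} in the form we need; see the Appendix.

\begin{lemma}\label{lem:cartan}
\begin{enumerate}
\item[(a)] $B_kA_d=\sum_iB_{\min(i,k)}W_i$ for $0\le k\le n$. In particular $\dim A_t\le C_K(t)$.
\item[(b)] If $\dim A_t=C_K(t)$ for one $t>d$, then
\begin{equation}\label{eq:sum}
A=\bigoplus_{i=0}^nB_i\otimes W_i ,
\end{equation}
and $K^{(t)}=\langle K\rangle_{\le t}$ for all $t\ge d$.
\end{enumerate}
\end{lemma}

In case (b) we call $K$ \emph{involutive}. If the homogenization of an ideal $J$ is $d$-regular in the sense of Castelnuovo and Mumford, then $J_{\le d}$ generates $J$ and is involutive after a generic linear change of variables \cite{BS}.

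\section{Deciding whether the generators are complete}

Throughout this section $F\subset\R[x]$ is finite and $I=\langle F\rangle$. We consider the question raised in Section 6 of \cite{WRW}.

\begin{prob}\label{prob}
Given $F\subseteq K\subseteq(\rr{I})_{\le d}$, certify by rank computations that $K$ generates $\rr{I}$.
\end{prob}

Our main results are the following two theorems.

\begin{theorem}[Degree bound]\label{thm:degree}
Let $K\subseteq\R[x]_{\le d}$ be involutive and $J=\langle K\rangle$. If $J$ is not real, then $\rr{J}\setminus J$ contains a polynomial of degree at most $\max(d,h-1)$.
\end{theorem}

If $K=(\rr{I})_{\le d}$ and $d\ge\deg F$, then $\rr{J}=\rr{I}$ and nothing of degree at most $d$ is missing. This gives \eqref{eq:main}.

\begin{theorem}[Rank criterion]\label{thm:rank}
Let $K\subseteq\R[x]_{\le d}$, $J=\langle K\rangle$ and $D\ge\max(d+1,h-1)$. Let $M_D(\lambda)\succeq0$ have an ideal-like kernel containing $K$, and suppose that
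\begin{equation}\label{eq:rank}
\rank M_D(\lambda)=\sum_{i=0}^n\alpha_i\binom{D-d+i}{i}.
\end{equation}
\begin{enumerate}
\item[(i)] The ideal $J$ is radical and $\ker M_D(\lambda)=J_{\le D}$.
\item[(ii)] Every irreducible component of $V_\C(J)$ is stable under complex conjugation, and those of dimension at most one have Zariski dense real points. In particular $J$ is real if $\dim V_\C(J)\le1$.
\item[(iii)] If $\ker M_D(\lambda)=I(V)_{\le D}$ for some $V\subseteq\R^n$, then $J$ is real, whatever its dimension. Moreover $V$ contains a nonsingular point of $V_\C(J)$ on every irreducible component.
\end{enumerate}
\end{theorem}

Both proofs rest on the following proposition, which is proved in Section \ref{sec:ass}. The degree of a residue class means the least degree of a representative.

\begin{prop}\label{prop:key}
Let $K$ be involutive, with $J=\langle K\rangle$ nonzero and proper. Put $R=\C[x]/J\C[x]$, $X=V_\C(J)$ and $\delta=\max(d,h-1)$.
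\begin{enumerate}
\item[(a)] If $R$ is not reduced, it has a nonzero nilpotent of degree at most $\delta$ that is annihilated by every nilpotent.
\item[(b)] Let $R$ be reduced and let $Y$ be an irreducible component of $X$. There is a polynomial $g_Y$, not identically zero on $Y$, with the following property. For every polynomial $p$, some element of $R$ of degree at most $\max(d,\,h-\deg Y+\deg p)$ equals $g_Yp$ on $Y$ and vanishes on the other components. If $Y$ is stable under conjugation, $g_Y$ can be taken real.
\item[(c)] Let $V\subseteq X$, and suppose that no nonzero element of $R$ of degree at most $\delta$ vanishes on $V$. Then $R$ is reduced, and $V$ contains a nonsingular point of $X$ on every irreducible component.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
The zero ideal and the unit ideal are real, so Proposition \ref{prop:key} applies. Suppose that $J$ and $\rr{J}$ agree up to degree $\delta$. Taking real and imaginary parts, we see that $V=V_\R(J)$ satisfies the hypothesis of (c). Hence $J$ is real by Lemma \ref{lem:real}(a).
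\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
The kernel is ideal-like, so it contains $K^{(D)}$. Therefore
\[
\rank M_D(\lambda)\le\dim A_D\le C_K(D),
\]
and \eqref{eq:rank} makes both inequalities equalities. By Lemma \ref{lem:cartan}, $K$ is involutive and $\ker M_D(\lambda)=K^{(D)}=J_{\le D}$. In particular $1\notin J$. The case $J=0$ is trivial, so assume $J\ne0$.

The space $J_{\le2D}=K^{(2D)}$ is spanned by products of an element of $K^{(D)}$ and a polynomial of degree at most $D$. So $\lambda$ vanishes on it. Since $M_D(\lambda)\succeq0$, real polynomials $q_i$ satisfy
\begin{equation}\label{eq:sos}
\textstyle\sum_iq_i^2\in J\ \text{ and all }\deg q_i\le D\quad\Longrightarrow\quad\text{all }q_i\in J .
\end{equation}
Applied to real and imaginary parts, this shows that $g\in R$ is zero if $\deg g\le D$ and $g\bar g=0$.

(i) If $R$ were not reduced, the element $g$ of Proposition \ref{prop:key}(a) would satisfy $g\bar g=0$, because $\bar g$ is nilpotent. This is impossible.

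(ii) Suppose that a component $Y$ differs from its conjugate. Proposition \ref{prop:key}(b) with $p=1$ gives $g\ne0$ of degree at most $D$ that vanishes on all other components. Then $\bar g$ vanishes on $Y$, so $g\bar g=0$, which is again impossible. In particular the isolated points of $X$ are real.

Now let $Y$ be a component of dimension one and degree $e$ with only finitely many real points. A generic real linear map $\pi:\C^n\to\C^2$ sends $Y$ birationally onto a curve $\varphi=0$, where $\varphi$ is real and irreducible of degree $e$. This curve also has finitely many real points. By Lemma \ref{lem:real}(b) we may assume $\varphi\ge0$, so $e$ is even.

Hilbert \cite{Hilbert} proved that a nonnegative ternary form of degree $e\ge4$, multiplied by a suitable nonzero form of degree $e-4$, is a sum of squares. If $e=2$, then $\varphi$ is itself a sum of squares. In both cases there are real polynomials $p_i$ of degree less than $e$, not all zero, such that $\varphi$ divides $\sum p_i^2$. Apply Proposition \ref{prop:key}(b) to each $p_i\circ\pi$ with $g_Y$ real, and take real parts. We obtain real polynomials $q_i$ of degree at most $D$ such that $\sum q_i^2$ vanishes on $X$. A nonzero $p_i$ is not divisible by $\varphi$, so some $q_i$ is not in $J$. This contradicts (i) and \eqref{eq:sos}.

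(iii) Here $V\subseteq X$ and $I(V)_{\le D}=J_{\le D}$ with $D\ge\delta$. Apply Proposition \ref{prop:key}(c) and Lemma \ref{lem:real}(a).
\end{proof}

Theorem \ref{thm:rank} leads to Algorithm \ref{alg} for Problem \ref{prob}. It uses a sequence $v_1,v_2,\dots$ of real solutions of $F$, such as critical point methods produce. The points need not be nonsingular or sorted by component. Ranks are assumed to be computed exactly.

\begin{algorithm}[ht]
\caption{CertifiedRealRadical($F$)}\label{alg}
\KwIn{$F\subset\R[x]$ with $\deg F\ge1$, and points $v_1,v_2,\ldots\in V_\R(F)$.}
\For{$t=\deg F,\ \deg F+1,\dots$}{
Compute a maximum rank $M_t(\lambda)$ as in Theorem \ref{thm:LLR}\;
Let $\mu$ be the average of the evaluations at $v_1,\dots,v_t$\;
\For{$d=\deg F,\dots,t$}{
Compute the Cartan characters of $K:=\ker M_d(\lambda)$\;
$D:=\max(d+1,h-1)$\;
\lIf{$\rank M_D(\mu)=C_K(D)$}{\Return a basis of $K$}
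}}
\KwOut{Generators of $\rr{I}$.}
\end{algorithm}

\begin{theorem}\label{thm:alg}
If Algorithm \ref{alg} stops, its output generates $\rr{I}$, and the points used include a nonsingular point of $V_\C(\rr{I})$ on each irreducible component. It stops if the coordinates are generic and the sequence $(v_k)$ is Zariski dense in $V_\R(F)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:LLR} we have $F\subseteq K\subseteq\rr{I}$, so $K\subseteq\ker M_D(\mu)$. If the test succeeds, Theorem \ref{thm:rank}(iii) shows that $\langle K\rangle$ is real. It therefore equals $\rr{I}$, and the same theorem gives the points.

For termination, fix $d\ge\deg F$ at least the regularity of the homogenization of $\rr{I}$. In generic coordinates $(\rr{I})_{\le d}$ is involutive and generates $\rr{I}$. For large $t$ it equals $K$ by Theorem \ref{thm:LLR}, and $\ker M_D(\mu)=(\rr{I})_{\le D}$ by density. The test then succeeds.
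\end{proof}

One dense sequence is obtained by enumerating $\mathbb{Q}^n$ and taking a nearest real solution to each point.

\section{Associated components of an involutive system}\label{sec:ass}

We keep the notation of Proposition \ref{prop:key} and extend $A$, $B_i$ and $W_i$ to $\C$. By Lemma \ref{lem:cartan}, $A_t$ is the space of elements of $R$ of degree at most $t$, and $x_0$ acts by inclusion.

An \emph{associated variety} is the zero set $Y$ of an associated prime $\fp$ of $R$. It is either an irreducible component of $X$ or it is \emph{embedded}. Let $T_j\subseteq R$ be the ideal of elements whose support has dimension at most $j$, and let $\tilde T_j\subseteq A$ be the corresponding graded submodule. If $\dim Y=j$, then $(T_j)_\fp$ has finite length $\ell_Y\ge1$. By the associativity formula for multiplicities, the coefficient of $t^j/j!$ in the Hilbert polynomial of $\tilde T_j$ is
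\[
e_j=\sum_{\dim Y=j}\ell_Y\deg Y ,
\]
where the sum runs over the associated varieties.

We need some classical facts about cones \cite{Mumford}. Their proof is recalled in the Appendix.

\begin{lemma}\label{lem:cones}
Let $Y\subsetneq\C^n$ be irreducible of degree $e$, with prime ideal $\fp$.
\begin{enumerate}
\item[(a)] The common zero set of $\fp_{\le e}$ is $Y$, and $\fp_{\le e}$ generates $\fp\,\C[x]_\fp$.
\item[(b)] Some polynomial of degree less than $e$ vanishes on the singular locus of $Y$ but not on $Y$.
\end{enumerate}
\end{lemma}

\subsection{Torsion over a polynomial subring}
Fix $0\le j\le n-1$ and put
\[
B=B_{j+1},\qquad E=B\,A_d,\qquad L=B\otimes(W_{j+1}\oplus\dots\oplus W_n)\subseteq E .
\]
The inequality $e_j\le\alpha_j$ below is essentially the bound of Bayer and Mumford on arithmetic degree \cite{BM}. We also need the meaning of the difference.

\begin{lemma}\label{lem:torsion}
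\begin{enumerate}
\item[(a)] $\tilde T_j$ is contained in $E$ and is its $B$-torsion submodule.
\item[(b)] $E/(L+\tilde T_j)$ is a torsion $B$-module, and the coefficient of $t^j/j!$ in its Hilbert polynomial is $\alpha_j-e_j$. In particular $e_j\le\alpha_j$.
\item[(c)] Every element of $T_0$ has degree at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cartan},
\[
E=L\oplus\bigoplus_{i\le j}B_i\otimes W_i,\qquad
A=E\oplus\bigoplus_{i\ge j+2}(x_{j+2},\dots,x_i)B_i\otimes W_i .
\]
The second equation is a decomposition of $B$-modules, and the complement of $E$ in it is free. So the $B$-torsion $T$ of $A$ lies in $E$. It meets the free module $L$ in zero, hence embeds in $E/L$. By the first equation, $E/L$ has Hilbert function
\[
\sum_{i\le j}\alpha_i\binom{t-d+i}{i}.
\]
Now $T$ is a graded $\C[x_0,\dots,x_n]$-submodule of $A$ with Hilbert function $O(t^j)$, so $T\subseteq\tilde T_j$. Conversely, $x_1,\dots,x_{j+1}$ are algebraically dependent modulo the annihilator of any element of $T_j$, so $\tilde T_j\subseteq T$. This proves (a). Subtracting Hilbert polynomials gives (b).

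For (c) take $j=0$, and let $g\in\tilde T_0$ be homogeneous of degree $t>d$. By (a) we can write $g=x_0g'+x_1^{t-d}w$ with $g'\in E$ and $w\in W_1\oplus\dots\oplus W_n$. Some nonzero form in $x_0,x_1$ annihilates $g$. As $x_0$ is a nonzerodivisor, we may take this form not divisible by $x_0$. Then $x_1^Nw\in x_0E$ for some $N$, and \eqref{eq:sum} forces $w=0$. Thus $g$ represents an element of $R$ of degree at most $t-1$, and (c) follows by induction.
\end{proof}

\subsection{Embedded components}

\begin{lemma}\label{lem:embedded}
Let $Y$ be an embedded variety of dimension $j\ge1$, with prime $\fp$. Some element of $T_j$ of degree at most $\alpha_j-e_j$ is nonzero in $R_\fp$.
\end{lemma}

\begin{proof}
Put $c=\alpha_j-e_j$ and $\bar E=E/\tilde T_j$. By Lemma \ref{lem:torsion}, $\bar E$ is torsion free, contains $L$, and has the same rank $r$ as $L$.

Let $\tilde\fp$ be the homogenization of $\fp$, and $\fq=\tilde\fp\cap B$. A shift of $\C[x_0,\dots,x_n]/\tilde\fp$ embeds in $\tilde T_j\subseteq E$, so this ring is finite over $B/\fq$. Its Krull dimension is $j+1$, while that of $B$ is $j+2$. Hence $\fq$ has height one, $B_\fq$ is a discrete valuation ring, and $\bar E_\fq$ is free of rank $r$.

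We first show that the class of $x_0^d$ is not in $\fq\bar E_\fq$. Otherwise $a\,x_0^d\in\fq E+\tilde T_j$ for some $a\in B\setminus\fq$. As $Y$ is embedded, it lies in a component of dimension greater than $j$, and every element of $T_j$ vanishes on that component. So $a\,x_0^d\in\tilde\fp$, although neither factor belongs to $\tilde\fp$. This contradiction proves the claim. By Nakayama's lemma, $\bar E_\fq$ therefore has a basis
\[
m_1=x_0^d,\ m_2,\dots,m_r\in A_d .
\]

Next we compute the degree of the determinants. For $r$ elements of $A_d$, let $\det$ be the determinant of their coordinates, over the fraction field of $B$, in a fixed basis of $W_{j+1}\oplus\dots\oplus W_n$. Its values are homogeneous rational functions of degree zero. They span a finite dimensional space containing $1$. Let $b\in B$ be their least common denominator. For any prime $\fq'$ of height one, $\bar E_{\fq'}$ has a basis taken from $A_d$. So the least order of $\det$ at $\fq'$ is attained on any such basis, and it is minus the length of $(\bar E/L)_{\fq'}$. By Lemma \ref{lem:torsion}(b),
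\[
\deg b=\sum_{\fq'}\operatorname{length}(\bar E/L)_{\fq'}\cdot\deg\fq'=c .
\]
Thus the values of $\Delta=b\cdot\det$ are forms of degree $c$, and $\Delta(m_1,\dots,m_r)\notin\fq$.

For $m\in A_d$, Cramer's rule shows that
\begin{equation}\label{eq:cramer}
g_m=\Delta(m_1,\dots,m_r)\,m-\sum_{i=1}^r\Delta(m_1,\dots,m_{i-1},m,m_{i+1},\dots,m_r)\,m_i
\end{equation}
lies in $\tilde T_j$. Up to a unit of $B_\fq$, it is the projection of $m$ to the last summand of
\[
E_\fq=B_\fq m_1\oplus\dots\oplus B_\fq m_r\oplus(\tilde T_j)_\fq .
\]
Since $A_d$ generates $E$, the elements $g_m$ generate $(\tilde T_j)_\fq$. The further localization $(\tilde T_j)_{\tilde\fp}$ is nonzero, so some $g_m$ gives a nonzero element of $R_\fp$.

It remains to lower the evident degree bound $c+d$ to $c$. The form $x_1^d$ belongs both to $B$ and to $A_d$, and multilinearity gives
\[
x_1^d\,\Delta(x_0^d,\ast,\dots,\ast)=x_0^d\,\Delta(x_1^d,\ast,\dots,\ast).
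\]
So every coefficient in \eqref{eq:cramer} that has $m_1$ among its arguments is divisible by $x_0^d$. The one remaining term is a multiple of $m_1=x_0^d$. After setting $x_0=1$, every term has degree at most $c$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

The local rings of the isolated points of $X$ form a direct factor of $R$, and this factor lies in $T_0$. By Lemma \ref{lem:torsion}(c), we can remove the part of any $g\in R$ in this factor and obtain an element of degree at most $\max(d,\deg g)$. We call this \emph{clearing the isolated points}. It changes nothing elsewhere on $X$.

\begin{proof}[Proof of (a)]
Let $N\ne0$ be the nilradical of $R$. Choose an associated prime $\fp$ of $N$ whose variety $Y$ has the least possible dimension $j$. It suffices to find a nonzero $g\in N$ of degree at most $\delta$ with $\fp g=0$, because $N\subseteq\fp$. If $j=0$, any element of $N$ with annihilator $\fp$ will do, by Lemma \ref{lem:torsion}(c). So let $j\ge1$.

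For each associated variety $Z$ not containing $Y$, Lemma \ref{lem:cones}(a) gives a polynomial $\varphi_Z\notin\fp$ of degree at most $\deg Z$ that vanishes on $Z$. We claim that some $g_0\in T_j$ is nonzero in $R_\fp$ and satisfies
\begin{equation}\label{eq:g0}
\deg g_0\le h-(e_1+\dots+e_j)=\sum_{1\le i\le j}(\alpha_i-e_i)+\sum_{i>j}\alpha_i .
\end{equation}
If $Y$ is embedded, this follows from Lemma \ref{lem:embedded} and $e_i\le\alpha_i$. If $Y$ is a component, take $g_0=\prod_{\dim Z>j}\varphi_Z^{\ell_Z}$. This is a unit in $R_\fp$ and has degree at most $\sum_{i>j}e_i$. It lies in $T_j$ because $\prod_{\dim Z=i}\varphi_Z^{\ell_Z}$ multiplies $T_i$ into $T_{i-1}$.

Multiply $g_0$ by $\varphi_Z^{\ell_Z}$ for every associated variety $Z\ne Y$ with $1\le\dim Z\le j$. The product is still nonzero in $R_\fp$. As long as it is not annihilated by $\fp$ in $R_\fp$, Lemma \ref{lem:cones}(a) lets us multiply it by an element of $\fp$ of degree at most $\deg Y$ and keep it nonzero. This can happen at most $\ell_Y-1$ times. By \eqref{eq:g0}, the result $g_1$ satisfies
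\[
\deg g_1\le h-\deg Y\le h-1 .
\]

The element $g_1$ lies in the socle of $R_\fp$, which is not a field, so $g_1$ vanishes on $Y$. It vanishes on the components of dimension greater than $j$ because it lies in $T_j$. It vanishes on the remaining components of positive dimension because of the factors $\varphi_Z$. Clearing the isolated points thus gives a nonzero $g\in N\cap T_j$ of degree at most $\delta$.

Finally, the submodule $\fp g$ of $N\cap T_j$ localizes to zero at every associated prime of dimension $j$. Its support therefore has dimension less than $j$. By the choice of $j$, it is zero.
\end{proof}

\begin{proof}[Proof of (b)]
If $Y$ is a point, take $g_Y=1$ and use Lemma \ref{lem:torsion}(c). Otherwise let $g_Y$ be the product, over the other components $Z$ of positive dimension, of a polynomial of degree at most $\deg Z$ that vanishes on $Z$ but not on $Y$. Then
\[
\deg g_Y\le\sum_{i\ge1}e_i-\deg Y\le h-\deg Y .
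\]
If $Y$ is stable under conjugation, the real or the imaginary part of $g_Y$ has the same properties. Now clear the isolated points from $g_Yp$.
\end{proof}

\begin{proof}[Proof of (c)]
Nilpotents vanish on $V$, so $R$ is reduced by (a). Given a component $Y$, apply (b) to the polynomial $p$ of Lemma \ref{lem:cones}(b). This yields a nonzero element of degree at most $\delta$ that vanishes on the singular locus of $Y$ and on all other components. By hypothesis it is nonzero at some $v\in V$. Then $v$ lies on $Y$ and is a nonsingular point of $X$.
\end{proof}

\section{Special cases that need no sample points}

For curves, Theorem \ref{thm:rank} gives a test that reads only three consecutive ranks.

\begin{theorem}\label{thm:second}
Let $d\ge1$, and let $M_{d+1}(\lambda)\succeq0$ have an ideal-like kernel. If
\begin{equation}
\rank M_{d+1}(\lambda)-\rank M_d(\lambda)=\rank M_d(\lambda)-\rank M_{d-1}(\lambda)\le d ,
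\end{equation}
then $J=\langle\ker M_d(\lambda)\rangle$ is real, of dimension at most one. If moreover $\lambda$ is as in Theorem \ref{thm:LLR} and $d\ge\deg F$, then $J=\rr{I}$.
\end{theorem}

\begin{proof}
The degree $d$ parts of the elements of $K=\ker M_d(\lambda)$ form a space of codimension $h\le d$ among the forms of degree $d$. By Green's hyperplane restriction theorem \cite{Green}, such a space restricts onto all forms of degree $d$ on a generic hyperplane. So after a linear change of variables $\alpha_1=h$ and $\alpha_i=0$ for $i\ge2$. Then $C_K(d+1)=\alpha_0+2h=\rank M_{d+1}(\lambda)$, and Theorem \ref{thm:rank} applies with $D=d+1$. The Hilbert polynomial $C_K$ of $J$ has degree at most one, so $J$ is real by part (ii). The last assertion follows from $F\subseteq J\subseteq\rr{I}$.
\end{proof}

The case $h=0$ is the criterion of \cite{LLR}, and $h=1$ is the situation of \cite[Section 6]{WRW}. For Hilbert functions of reduced sets of points, Bigatti, Geramita and Migliore \cite{BGM} showed that the same growth condition forces a reduced curve.

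\begin{theorem}\label{thm:plane}
Let $n\le2$. Suppose that the stopping test of \cite[Theorem 3.1]{MWZ} holds at an order $t\ge\deg F+2$. Then $\ker M_{t-2}(\lambda)$ generates $\rr{I}$.
\end{theorem}

\begin{proof}
Put $d=t-2$ and $K=\ker M_d(\lambda)$, so that $F\subseteq K\subseteq\rr{I}$. Written with ranks in place of coranks, the test is \eqref{eq:rank} with $D=d+1$. The kernel of $M_{t-1}(\lambda)$ is ideal-like, and $h\le d+1$ because $n\le2$. The ideal $\langle K\rangle$ is zero or has dimension at most one, so it is real by Theorem \ref{thm:rank}(ii).
\end{proof}

\begin{remark}\label{rem:H17}
In dimension $m\ge2$, sample points can be avoided at the cost of a higher order. Suppose that every nonnegative polynomial $\varphi$ of degree at most $h$ in at most $m+1$ variables satisfies $q^2\varphi=\sum p_i^2$ with $q\ne0$ and $\deg p_i\le\beta$. For irreducible $\varphi$, divide the $p_i$ by the highest power of $\varphi$ common to them. Their sum of squares is still divisible by $\varphi$, since $\varphi$ occurs in $q^2\varphi$ to an odd power. Project each component birationally onto a hypersurface. The proof of Theorem \ref{thm:rank}(ii) then shows that $J$ is real if \eqref{eq:rank} holds with $D\ge\max(d+1,h+\beta)$. By \cite{LPR}, $\beta$ can be taken to be a tower of five exponentials in $h$ and $m$.
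\end{remark}

\section{Examples}

\begin{example}[Real lines meeting two conjugate lines]\label{ex:lines}
On $\PP^3$, with real coordinates $X_0,\dots,X_3$, put
\[
a_0=X_0+iX_1,\quad a_1=X_2+iX_3,\quad b_0=X_0-iX_1,\quad b_1=X_2-iX_3 .
\]
The conjugate lines $Y=\{a_0=a_1=0\}$ and $\bar Y=\{b_0=b_1=0\}$ are disjoint and have no real points. For $z\in\C$, the line $L_z=\{a_1=za_0,\ b_1=\bar zb_0\}$ is real and meets both. Distinct lines $L_z$ are disjoint. Fix $k\ge3$, let $Z$ be the union of $2k$ general lines $L_z$, and put $X=Z\cup Y\cup\bar Y$. In a generic real affine chart, let $I$ be the ideal of $X$. Then $I$ is radical, and $\rr{I}$ is the ideal of $Z$.

The homogeneous ideals of $X$ and $Z$ are bigraded by the degrees in $a$ and $b$. The points $(z,\bar z)$ are Zariski dense in $\C^2$. So $Z$ imposes $\min(2k,(p+1)(q+1))$ conditions on forms of bidegree $(p,q)$. If $p,q\ge1$, such forms vanish on $Y\cup\bar Y$ automatically. If $p=0$ or $q=0$, no nonzero one does. Hence
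\begin{equation}\label{eq:agree}
I_{\le t}=(\rr{I})_{\le t}\quad\Longleftrightarrow\quad t<2k .
\end{equation}

If $p,q\ge1$ and $p+q=t$, then $(p+1)(q+1)\ge2t$. So the Hilbert function of $X$ is $2(t+1)+2k(t-1)$ for $t\ge k$. The exact sequence
\[
0\to\textstyle\bigoplus_z\OO_{L_z}(t-2)\to\OO_X(t)\to\OO_Y(t)\oplus\OO_{\bar Y}(t)\to0
\]
shows that for $t\ge1$ this number is $h^0(\OO_X(t))$, and that $H^1(\OO_X(t))=0$. Thus $H^1(\mathcal I_X(k))=H^2(\mathcal I_X(k-1))=0$, and the ideal of $X$ is $(k+1)$-regular.

In generic coordinates, $K=(\rr{I})_{\le d}$ is therefore involutive for $d=k+1$, generates $I$, and has $h=2k+2$. By \eqref{eq:agree}, the first missing generator has degree
\[
d'=2k=h-2 .
\]
So the bound of Theorem \ref{thm:degree} cannot be lowered by more than one.

Now take as input a basis of $I_{\le k+1}$ that contains a basis of each smaller truncation. For $k+3\le t\le2k$, the kernel of $M_{t-1}$ in the algorithm of \cite{MWZ} lies between the two sides of \eqref{eq:agree} in degree $t-1$, so it equals $I_{\le t-1}$. The stopping test holds at each of these $k-2$ consecutive orders, and the ideal it returns is $I\ne\rr{I}$. This disproves the conjecture for $n=3$. Adding the equations $x_4=\dots=x_n=0$ disproves it for every $n\ge3$.

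Table \ref{tab} shows the case $k=4$, where $d=5$ and $h=10$. The equation \eqref{eq:rank} at $D=9$ rejects $K$. The ranks $64,72,80$ then certify the real radical in degree $8$, by Theorem \ref{thm:second}.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
order $t$ & 4 & 5 & 6 & 7 & 8 & 9\\
\hline
$\dim\R[x]_{\le t}/I_{\le t}$ & 34 & 44 & 54 & 64 & 74 & 84\\
$\dim\R[x]_{\le t}/(\rr{I})_{\le t}$ & 34 & 44 & 54 & 64 & 72 & 80\\
\hline
\end{tabular}
\caption{Example \ref{ex:lines} with eight real lines. The first row equals $C_K(t)$ for $t\ge5$. The second row is the rank of the moment matrix of sufficiently many general real solutions.}
\label{tab}
\end{table}

\begin{example}[A comb]
Let $s\ge4$, and use coordinates $u,y_1,\dots,y_s$. Let $V$ be the union of the $s$ real lines $\{u=i,\ y_l=0\text{ for }l\ne i\}$. Let $d=2$, and let $K$ be spanned by the polynomials $(u-i)y_i$ and $y_iy_l$ with $i\ne l$. Its zero set consists of these lines and the $u$-axis, and the powers of single variables form a basis modulo $J=\langle K\rangle$. With $x_1=u+\sum y_i$ we get $\alpha_0=s+2$ and $\alpha_1=h=s+1$, and $K$ is involutive.

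A polynomial $p(u)+\sum q_i(y_i)$ with $q_i(0)=0$ vanishes on $V$ exactly when all $q_i=0$ and $p(1)=\dots=p(s)=0$. So $I(V)$ and $J$ agree up to degree $s-1=h-2$. Yet $V$ meets the $u$-axis only in singular points of $V_\C(J)$. Thus the order $h-1$ is exactly what the last assertion of Theorem \ref{thm:rank}(iii) requires.
\end{example}

\section{Conclusion}

Wang, Reid and Wolkowicz \cite{WRW} expected involutivity to be central to any stopping criterion for the real radical. Example \ref{ex:lines} shows that it is not sufficient in three or more variables, even when the test is passed at any fixed number of consecutive orders. Theorem \ref{thm:degree} shows what it does provide: the search for a missing generator can end at degree $h-1$, and $h$ is read from the matrix already computed.

The rank criterion also complements the methods that use real points. Theorem \ref{thm:rank}(i) verifies the absence of embedded components, which is the hypothesis needed in \cite{BaMo}. Theorem \ref{thm:alg} certifies that a finite sample meets every component of the Zariski closure of the real variety, with no irreducible decomposition.

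We have not proved that positive semidefiniteness alone makes the ideal real at order $\max(d+1,h-1)$ when a component has dimension two or more. By Theorem \ref{thm:rank}(i) and (ii), the only possible obstruction is a reduced, geometrically irreducible component, defined over $\R$, that has no nonsingular real point. Remark \ref{rem:H17} relates this to degree bounds in Hilbert's 17th problem. The behaviour of the test under numerical rank estimation also remains to be studied.

\appendix
\section{Proofs of Lemmas \ref{lem:cartan} and \ref{lem:cones}}

\subsection{Proof of Lemma \ref{lem:cartan}}
(a) Consider $\nu w$, where $\nu$ is a monomial of $B_k$ and $w=x_if\in W_i$. If $\nu$ involves only $x_0,\dots,x_i$, there is nothing to prove. Otherwise $\nu=x_l\nu'$ with $l>i$, and $\nu w=(x_i\nu')(x_lf)$ with $x_lf\in A_d$. The monomial $x_i\nu'$ has a smaller sum of indices than $\nu$, so induction on this sum gives the formula. Taking $k=n$ and counting monomials gives the inequality.

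(b) Equality in degree $t$ says that the surjection $\bigoplus B_i\otimes W_i\to A$ is injective in degree $t$. Multiplying a relation by $x_0^{t-d-1}$ shows that it is injective in degree $d+1$ as well. Let $\tilde J$ be the ideal of the homogenized elements of $K$, and put $A^{(i)}=\R[x_0,\dots,x_n]/(\tilde J,x_0,\dots,x_{i-1})$. Then $\dim A^{(i)}_d=\sum_{l\ge i}\alpha_l$, and
\begin{equation}\label{eq:rec}
\dim A^{(k)}_{t+1}=\sum_{i\ge k}\dim\bigl(x_iA^{(i)}_t\bigr).
\end{equation}
As $C_K(d+1)=\sum_i\dim A_d^{(i)}$, each $x_i$ is injective on $A^{(i)}_d$. For an ideal generated in degree $d$, the Bayer--Stillman criterion \cite[Theorem 1.10]{BS} states that $x_i$ is then injective on $A^{(i)}_t$ for all $t\ge d$. This is also Cartan's theorem that prolongations of an involutive symbol are involutive \cite[Chapter 6]{Seiler}. Induction on $t$ in \eqref{eq:rec} gives $\dim A_t=C_K(t)$ for all $t\ge d$, which is \eqref{eq:sum}.

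By \eqref{eq:sum}, $x_0$ is a nonzerodivisor on $A$. The class in $A_t$ of any element of $\langle K\rangle_{\le t}$ is annihilated by a power of $x_0$, so it is zero. Hence $\langle K\rangle_{\le t}=K^{(t)}$. \qed

\subsection{Proof of Lemma \ref{lem:cones}}
Let $j=\dim Y$. A generic linear map $\pi:\C^n\to\C^{j+1}$ is finite and birational from $Y$ onto a hypersurface $\varphi=0$ of degree $e$, and $\varphi\circ\pi\in\fp_{\le e}$.

(a) A fixed point outside $Y$ is mapped outside $\pi(Y)$ by a generic $\pi$. A fixed nonsingular point $y\in Y$ is mapped to a nonsingular point of $\pi(Y)$. The differential of $\varphi\circ\pi$ at $y$ is then a nonzero conormal vector that annihilates $\ker\pi$. As $\pi$ varies, these vectors span the conormal space. So $\fp_{\le e}$ generates $\fp$ near $y$, and hence at the generic point of $Y$.

(b) A finite birational map is an isomorphism over the nonsingular points of its target. So $\pi$ sends singular points of $Y$ to singular points of $\pi(Y)$. Take a nonzero partial derivative of $\varphi$ and compose it with $\pi$. \qed

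\end{document}
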